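# The Minimal Size of Linear Programs for Heterogeneous Exact-Repair Rate Regions

Claude

*Autonomous unpublished manuscript*

**Abstract.** The irredundant Shannon-type system of Jing, Guo, Xie and Yuan for $(n,n-1,n-1)$ exact repair has $2^{(1-o(1))n^2}$ coordinates and inequalities. A converse on storage and bandwidth needs only its projection to $n^2+1$ rates, which might have a far smaller description. We show that it has none when every node and every link has its own capacity. Every linear program that describes this rate region exactly, with arbitrary auxiliary variables and real coefficients, has at least $2^{n^2-O(n^2\log\log n/\log n)}$ inequalities. The exponent of the known system is therefore optimal, including its leading constant. The bound also holds for every stronger outer bound that is valid for binary linear codes, and for one fixed file size and bandwidth matrix. Moreover, almost every facet of the Shannon rate region needs $2^{(1-o(1))n^2}$ joint entropies in any Shannon-type proof. The results do not cover approximate descriptions or the homogeneous two-parameter tradeoff.

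## I. Introduction

Many converse theorems are now found by computer. In Yeung's framework [1], one writes a linear program (LP) with a variable for each joint entropy and reads a proof from its dual. The main obstacle is the size of this LP.

Exact-repair regenerating codes [2] are a standard test of the method. Tian [3] used it to determine the $(4,3,3)$ tradeoff. For larger systems, Chen and Tian [4] searched over small subsets of the inequalities. Tian [5] settled the $(6,5,5)$ and $(7,6,6)$ cases with certificates of at most 1144 basic inequalities each; see also [6] for general $k=d$. These works assume identical nodes and identical links. In the heterogeneous model [7], each node and each link has its own capacity.

A second line of work reduces the LP once, for all objectives. Thakor, Chan and Grant [8] found the minimal Shannon-type inequalities under functional dependencies. For $(n,n-1,n-1)$ repair, Jing, Guo, Xie and Yuan [9] constructed an irredundant system with $O(2^{n^2-n})$ coordinates and $O(n^42^{n^2-n})$ inequalities. They note that their minimality theorem does not address additional variables. It also says nothing about the rate region, which is a low-dimensional projection of the entropy cone [10]. The short certificates above suggest that this projection could be much simpler than the cone.

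The least number of inequalities in an LP for a polyhedron is its extension complexity. Exponential lower bounds are known for combinatorial polytopes [11], and bounds of the form $2^{\Omega(\text{dimension})}$ have recently been reported [12]. We know of no earlier bound of this type for exact-repair rate regions. The usual embeddings of coding problems in storage graphs use one node per random variable, so they cannot give more than $2^{O(n)}$ (Example II.2). To reach the exponent $n^2$, almost all repair messages must serve as independent variables, while only $o(n)$ nodes control them.

We prove the following for the heterogeneous $(n,n-1,n-1)$ model and large $n$.

1. Every exact LP description of the Shannon rate region has at least $2^{n^2-O(n^2\log\log n/\log n)}$ inequalities. This matches [9] up to a factor $2^{o(n^2)}$ (Theorem V.1).
2. The same bound holds for every region between the binary linear region and the Shannon region. It persists when only the storage capacities vary, for a suitable file size and bandwidth matrix (Theorem V.1).
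3. All but a vanishing fraction of the facets of the Shannon rate region need $2^{(1-o(1))n^2}$ basic inequalities and joint entropies in every Shannon-type proof (Corollary V.1). This limits methods that select inequalities after the objective is known.

Several ingredients come from earlier work.

- Bounding LP size by counting faces is due to Goemans [13].
- Doubling the vertices of a polygon with a few inequalities goes back to Ben-Tal and Nemirovski [14]; see also [15]. Our integer version uses a variant of the Calkin–Wilf tree [16].
- Chan and Grant [17] forced joint entropies through network capacities.
- Our gates adapt the butterfly gadget of Dougherty and Zeger [18], with sources and sinks identified as by Riis [19].
- Lemma III.2 extends the familiar rigidity of minimum-bandwidth codes [20].
- The linear solutions in Theorem IV.1 use additive secret sharing as in [21].

The main new steps are to isolate $(1-o(1))n^2$ independent repair messages, and to permute and add entropy functions on them without a second copy of these messages.

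Section II defines the regions. Section III turns the repair messages into a register, and Section IV imposes equations on all subsets of that register. Section V uses these equations to run a long counter and derives the bounds. We begin with notation.

A *polymatroid* is a monotone submodular set function $h$ with $h(\emptyset)=0$. We call its values entropies and use $h(X\mid Y)$ and $I(X;Y)$ as usual. Write $X\preceq Y$ if $h(X\mid Y)=0$, and $X\equiv Y$ if also $Y\preceq X$. Variables are *independent* if their joint entropy is the sum of their entropies.

The relation $\preceq$ is transitive. If $X\preceq Y$ and $h(X)\ge h(Y)$, then $X\equiv Y$. For any $K$, the function $h(\cdot\mid K)$ is a polymatroid, is at most $h$, and inherits every relation $\preceq$ from $h$.

**Property I.1 (Common functions).** *If $Z\preceq X$ and $Z\preceq Y$, then $h(Z)\le I(X;Y)$. If the variables $S_e$ are independent, $Z\preceq S_A$ and $Z\preceq S_{A'}$, then $Z\preceq S_{A\cap A'}$.*

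*Proof.* The first claim is submodularity for $(X,Z)$ and $(Y,Z)$. Applied to the common function $(Z,S_{A\cap A'})$, it gives $h(Z,S_{A\cap A'})\le I(S_A;S_{A'})=h(S_{A\cap A'})$. ∎

## II. Problem reformulation

A file of $B$ bits is stored on $n$ nodes. Node $i$ holds $W_i$, of at most $\alpha_i$ bits, and the nodes together determine the file. For $j\ne i$, node $i$ computes a message $S_{ij}$ of at most $\beta_{ij}$ bits from $W_i$. The messages sent to node $j$ must determine $W_j$. It follows that any $n-1$ nodes recover the file.

The *rate vector* is $(B,\alpha,\beta)\in\mathbb R_{\ge0}^{n^2+1}$. Its Shannon relaxation is the following system.

**System 1.** The function $h$ is a polymatroid on the set $\mathcal N$ of all $W_i$ and $S_{ij}$, and

$$
\begin{cases}
S_{ij}\preceq W_i,\qquad W_j\preceq (S_{ij})_{i\ne j},\\
h(W_i)\le\alpha_i,\qquad h(S_{ij})\le\beta_{ij},\qquad h(\mathcal N)\ge B .
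\end{cases}
$$

Let $\mathcal R_n^{\rm Sh}$ be the set of rate vectors for which System 1 is feasible. Let $\mathcal R_n^{\rm lin}$ consist of the positive multiples of rate vectors of binary linear codes. Then $\mathcal R_n^{\rm lin}\subseteq\mathcal R_n^{\rm Sh}$.

**Definition II.1 (LP description).** An LP *describes* a set if that set is a coordinate projection of the solutions of finitely many real linear equations and weak inequalities. Its *size* is the number of inequalities.

Adding the rate constraints to the final system of [9] gives the upper bound that we will match.

**Theorem II.1 (Reduced system [9]).** *The region $\mathcal R_n^{\rm Sh}$ is described by an LP with $O(2^{n^2-n})$ variables and size $O(n^42^{n^2-n})$.*

Two related regions have much smaller descriptions.

**Example II.1 (Cut-set bound).** The cut-set bound requires

$$B\le\sum_j\min\Big\{\alpha_{\omega(j)},\sum_{i>j}\beta_{\omega(i)\omega(j)}\Big\}$$

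for every ordering $\omega$ of the nodes. Introduce a variable $y_I$ for each $I\subseteq[n]$, with $y_\emptyset=0$ and $B\le y_{[n]}$. For $j\notin I$, bound $y_{I\cup\{j\}}-y_I$ by both $\alpha_j$ and $\sum_{i\notin I\cup\{j\}}\beta_{ij}$. This shortest-path LP describes the bound and has size $O(n2^n)$.

**Example II.2 (Absent or unrestricted links).** Suppose each $\beta_{ij}$ is either zero or at least $\alpha_i$. Every message on a link of the second kind can be replaced by $W_i$. System 1 then needs only the $2^n$ joint entropies of the nodes.

We will show that no such saving is possible for $\mathcal R_n^{\rm Sh}$ itself.

## III. A register of repair messages

Throughout, $n$ is sufficiently large and implied constants are absolute. Put $k=\lceil\log_2n\rceil$. Let $w$ be the largest even integer with $w\le\frac12\log_2n$, and let $p$ be the largest multiple of $w$ with $kp\le n-n^{2/3}$.

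**Definition III.1 (Cells and rectangles).** Fix disjoint groups $\mathcal H_1,\dots,\mathcal H_k$ of $p$ nodes each. The nodes in their union $\mathcal H$ are the *hosts*. A *cell* is an ordered pair of hosts from different groups. A *block* is a set $\mathcal H_i\times\mathcal H_j$ with $i\ne j$. A *rectangle* is a nonempty set $I\times J$ contained in a block.

Let $E$ be the set of cells and $F=|E|$. Each host has $\delta=(k-1)p$ outgoing and $\delta$ incoming cells, so $F=kp\delta$. For $A\subseteq E$, write $S_A=(S_e)_{e\in A}$.

**Definition III.2 (Register systems).** A *symbol* is an auxiliary variable or a rectangle $R$, which stands for $S_R$. A *term* is a nonempty set of symbols. A *register system* is a finite nonempty collection of terms together with linear equations among their entropies. Its *length* is the sum of the numbers of symbols in its terms.

A *solution* is a polymatroid on the cells and auxiliary variables in which the cells are independent and the equations hold. Its *value* is the vector $\rho=(h(\tau))_\tau$ indexed by the terms. A solution is *linear* if, for some $s\ge1$, the cells are independent and uniform on $\mathbb F_2^s$, the auxiliary variables are linear functions of them, and $h$ is entropy in bits divided by $s$.

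### A. The storage network

Fix a register system of length $\Lambda\le n^{3/5}$. For each rectangle $R$ that occurs in it, add the term $\{R\}$ and the equation $\rho_{\{R\}}=|R|$. This at most doubles the length and preserves all linear solutions.

A *gate* has a capacity and one or more input lists, each consisting of hosts and earlier gates. We intend each list separately to determine the gate. For a vector $\rho$, use the following gates, where $Y_\tau=(Y_x)_{x\in\tau}$.

| Gate | Input lists | Capacity | Content in a linear code |
|---|---|---|---|
| $D$ | $W_{\mathcal H}$ | $F/2$ | all sums $S_{uv}+S_{vu}$ |
| $V_\tau$, for each term | $W_{\mathcal H}$ | $\rho_\tau$ | a basis of the linear forms in $\tau$ |
| $Z_\tau$, for each term | $W_{\mathcal H}$ | $F-\rho_\tau$ | forms completing $V_\tau$ to a basis for $S_E$ |
| $Y_x$, for each symbol | $V_\tau$ for each $\tau\ni x$; if $x=I\times J$, also the two lists $W_I$ and $(D,W_J)$ | $F$ | $x$ |
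| $O$ | $(Y_\tau,Z_\tau)$ for each $\tau$ | $F$ | $S_E$ |
| $O_i$, for $i\in[k]$ | $O$; $W_{\mathcal H_i}$ | $F$ | $W_{\mathcal H_i}$ |
| $D'$ | $D$; $(O_1,\dots,O_k)$ | $F$ | $D$ |

We arrange that every gate has exactly two lists. A single list is repeated. A gate with more than two lists becomes a chain of gates of the same capacity. The first takes two of the lists, each later one takes its predecessor and one further list, and the last replaces the original gate. The resulting number of gates is $G=O(k+\Lambda)$.

**System 2.** Define a vector $(B,\alpha,\beta)$ as follows.

1. Each host has capacity $\delta$. Each cell is a link of bandwidth $1$.
2. A gate $Y$ with lists $P,Q$ uses three nodes $Y,K_Y,C_Y$. Node $Y$ has the capacity of the gate, and the other two have capacity $F$. Links of bandwidth $F$ go from $P\cup\{K_Y\}$ to $C_Y$, from $Q\cup\{C_Y\}$ to $K_Y$, and from $\{K_Y,C_Y\}$ to $Y$.
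3. Links of bandwidth $F$ go from $D'$ to all hosts.
4. All other capacities and bandwidths are zero, and $B=(G+1)F$.

This uses $kp+3G\le n$ nodes. We denote a non-host node and its content by the same letter, and call the nodes $K_Y$ *keys*.

Let $\mathcal L$ be the set of these vectors as $\rho$ ranges over the real solutions of the linear equations. It is an affine subspace on which $B$ and $\beta$ are constant, with $\beta_{ij}\in\{0,1,F\}$. Each $\rho_\tau$ is a coordinate of $\alpha$.

### B. Soundness and completeness

Let $h$ satisfy System 1 for a rate vector in $\mathcal L$. Let $K$ be the set of all keys, and put $g=h(\cdot\mid K)$.

**Lemma III.1 (Gates).** *In $g$, the hosts are independent with entropy $\delta$ each, and every gate is determined by each of its lists.*

*Proof.* Messages of bandwidth zero have entropy zero. Thus, for a gate $Y$ with lists $P,Q$, repair gives

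$$C_Y\preceq(P,K_Y),\qquad K_Y\preceq(Q,C_Y),\qquad Y\preceq(K_Y,C_Y).$$

By induction, $Y$ and $C_Y$ are determined by the hosts, $K_Y$ and the keys of earlier gates. The hosts and keys therefore determine $\mathcal N$. Their capacities add up to $B$, so they are independent in $h$ and attain their capacities. This proves the first claim.

The displayed relations give $Y\preceq P$ in $g$. Let $K'=K\setminus\{K_Y\}$. Since $Q\preceq(W_{\mathcal H},K')$, independence gives $h(K_Y\mid Q,K')=F$. Hence

$$F+h(C_Y\mid Q,K)=h(K_Y,C_Y\mid Q,K')=h(C_Y\mid Q,K')\le F .$$

So $C_Y\preceq Q$ in $g$, and therefore $Y\preceq Q$ in $g$. ∎

By transitivity, the lemma also applies to the original lists in the table. The next lemma identifies a rectangle of messages using nodes alone.

**Lemma III.2 (Rectangles).** *In $g$, the cells are independent with entropy $1$ each. If $R=I\times J$ is a rectangle, $Y\preceq W_I$ and $Y\preceq(D,W_J)$, then $Y\preceq S_R$.*

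*Proof.* We work in $g$. Since $D'\preceq D$, each host is determined by $D$ and its incoming cells.

Order the hosts arbitrarily, and let $A$ consist of the $F/2$ cells that go from a later host to an earlier one. From $(D,S_A)$ we recover the hosts in order. Thus

$$F\le g(D,S_A)\le g(D)+\sum_{e\in A}g(S_e)\le F ,$$

and equality holds throughout. Every set of cells without a directed cycle lies in such a set $A$. Consequently,

$$g(S_A)=|A|,\qquad g(D,S_A)=F/2+|A|\qquad\text{for every acyclic }A\subseteq E. \tag{1}$$

The outgoing cells of a host $u$ form an acyclic set. They have entropy $\delta$, so they are equivalent to $W_u$. Hence $g(S_E)=F$, which proves the first claim.

The incoming cells $\mathrm{in}(v)$ of a host $v$ also form an acyclic set. By (1), both $(D,W_v)$ and $(D,S_{\mathrm{in}(v)})$ have entropy $F/2+\delta$. The second determines the first, so they are equivalent. It follows that $S_R\preceq(D,W_J)$. Also $S_R\preceq W_I$.

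The cells leaving hosts in $I\cup J$, with $R$ removed, form an acyclic set, because no cell joins two hosts of one group. By (1),

$$g(D,W_I,W_J)\ge F/2+(|I|+|J|)\delta-|R|,\qquad g(D,W_J)=F/2+|J|\delta .$$

Property I.1 now gives

$$g(Y,S_R)\le g(W_I)+g(D,W_J)-g(D,W_I,W_J)\le|R|=g(S_R).\qquad∎$$

**Theorem III.1 (Realization by capacities).** *For a register system of length at most $n^{3/5}$, the following hold.*

1. *For every point of $\mathcal R_n^{\rm Sh}\cap\mathcal L$, the vector $\rho$ is the value of a solution.*
2. *The value of every linear solution is the vector $\rho$ of a point of $\mathcal R_n^{\rm lin}\cap\mathcal L$.*

*Proof.* For the first claim, work in $g$ and let $W'$ denote the hosts outside $\mathcal H_i$. Repair and Lemma III.1 give

$$W_{\mathcal H_i}\preceq(D',W')\preceq(O_i,W').$$

The hosts are independent, so $g(O_i)\ge g(W_{\mathcal H_i})$. Since $O_i\preceq W_{\mathcal H_i}$, the two are equivalent. This holds for every $i$, so $W_{\mathcal H}\preceq O\preceq(Y_\tau,Z_\tau)$ for every term $\tau$. Therefore

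$$\rho_\tau\le F-g(Z_\tau)\le g(Y_\tau)\le g(V_\tau)\le\rho_\tau .$$

In particular, $g(Y_R)=|R|$ for each rectangle symbol $R$, and Lemma III.2 gives $Y_R\equiv S_R$. Interpret each auxiliary variable $x$ as $Y_x$. The restriction of $g$ is then a solution with value $\rho$.

For the second claim, take a linear solution with $s$ bits per cell. Let the file consist of $S_E$ and an independent $sF$-bit key for each gate. Each host stores its outgoing cells and sends each cell along the corresponding link.

Each gate stores a basis of the content given in the table, and all gates of a chain store the same content. Every list determines this content. For the list $(D,W_J)$, this holds because $S_{uv}=(S_{uv}+S_{vu})+S_{vu}$.

Node $C_Y$ stores $K_Y+Y$, with $Y$ padded by zeros. Every link of bandwidth $F$ carries the whole content of its sender. These messages repair $C_Y$, $K_Y$ and $Y$. Each host recovers its outgoing cells from its incoming cells and $D'$. We obtain a binary linear code with rate vector $s\cdot(B,\alpha,\beta)$. ∎

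## IV. Construction of profile equations

A register system mentions few joint entropies. We now show that it can nevertheless impose relations on every subset of cells. Reserve one block as *scratch space*, and let $E_0$ be the union of the other blocks.

**Definition IV.1 (Moves and simple permutations).** Let $P=I\times J$ and $Q=I'\times J'$ be disjoint rectangles, matched by a pair of bijections $I\to I'$ and $J\to J'$. The *move* $P\to Q$ is the map $\sigma:E\to E$ that sends each cell of $P$ to its partner and fixes all other cells. The *swap* of $P$ and $Q$ exchanges partners.

A permutation of $E_0$ is *simple* if it is a product of at most $3k^2$ swaps within $E_0$. A subset of $E_0$ is *simple* if it is a union of at most $3k^2$ rectangles.

In the next two lemmas, each of $x,y,x',y'$ is a set of at most two auxiliary variables, possibly empty.

**Lemma IV.1 (One move).** *For every move $\sigma:P\to Q$, there is a register system of length $O(k^2)$, with one new variable $\Delta$, that has the following properties.*

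1. *Every solution satisfies $h(x\mid y,S_A)\ge h(x'\mid y',S_{\sigma A})$ for all $A\subseteq E$.*
2. *Let $x,y$ be linear functions of independent uniform cells in $\mathbb F_2^s$, and let $\phi:\mathbb F_2^s\to\mathbb F_2^s$ be linear. Suppose the linear functions $x',y'$ are equivalent to the results of substituting $\phi S_{\sigma e}$ for $S_e$ in $x,y$, for all $e\in P$. Then a linear choice of $\Delta$ satisfies the system.*

*Proof.* Number the rows and columns of $P$ in binary. Let $\mathcal F$ consist of $P$ and the rectangles obtained by fixing one bit of the row number or of the column number. Then $|\mathcal F|=O(k)$, and each cell of $P$ is the intersection of the members of $\mathcal F$ that contain it. Impose

$$
\begin{cases}
I(\Delta;S_{E\setminus P})=0,\qquad (x',y')\preceq S_{E\setminus P},\\
x'\preceq(x,\Delta),\qquad y\preceq(y',\Delta),\\
S_R\preceq(S_{\sigma R},\Delta),\quad R\in\mathcal F .
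\end{cases}\tag{2}
$$

The set $E\setminus P$ is a union of at most $k^2$ rectangles, so the length is $O(k^2)$.

In a solution, the cells outside $P$ are independent in $h(\cdot\mid\Delta)$. For $e\in P$, apply Property I.1 in this polymatroid to the sets $\sigma R$ with $e\in R\in\mathcal F$. Their intersection is $\{\sigma e\}$, so $S_e\preceq(S_{\sigma e},\Delta)$. Thus $S_A\preceq(S_{\sigma A},\Delta)$ for every $A$, and

$$h(x\mid y,S_A)\ge h(x\mid y',S_{\sigma A},\Delta)\ge h(x'\mid y',S_{\sigma A},\Delta)=h(x'\mid y',S_{\sigma A}).$$

The last step holds because $S_{E\setminus P}$ determines $x'$, $y'$ and $S_{\sigma A}$ and is independent of $\Delta$.

For the second claim, take $\Delta=(S_e+\phi S_{\sigma e})_{e\in P}$. It is uniform given $S_{E\setminus P}$. After the substitution, a linear function depends only on $S_{E\setminus P}$, and it differs from the original function by a linear function of $\Delta$. This verifies (2). ∎

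**Lemma IV.2 (Transfer).** *For every simple permutation $\pi$, there is a register system of length $O(k^4)$, denoted $(x\mid y)\Rightarrow_\pi(x'\mid y')$, that has the following properties.*

1. *Every solution satisfies $h(x\mid y,S_A)\ge h(x'\mid y',S_{\pi A})$ for all $A\subseteq E_0$.*
2. *Let $x,y$ be linear functions of the uniform cells $S_{E_0}$, and let $\phi$ be linear. Suppose the linear functions $x',y'$ are equivalent to the results of substituting $\phi S_{\pi e}$ for $S_e$ in $x,y$, for all $e\in E_0$. Then the new variables have a linear choice that satisfies the system.*

*Proof.* First move each block of $E_0$ to the scratch block and back. Then perform the swaps that make up $\pi$. A swap of $P$ and $Q$ is performed by the three moves $P\to P^\circ$, $Q\to P$ and $P^\circ\to Q$, where $P^\circ$ is a scratch rectangle of the same shape. These $O(k^2)$ moves compose to a map that equals $\pi$ on $E_0$.

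Apply Lemma IV.1 to each move, with fresh variables between consecutive moves. Chaining the inequalities proves the first claim.

For the second claim, use $\phi$ when a block first moves to the scratch block, and the identity map in every other move. Let the intermediate variables be the results of the successive substitutions. Altogether, each $S_e$ with $e\in E_0$ is replaced by $\phi S_{\pi e}$. ∎

**Definition IV.2 (Profile systems).** A *profile system* has finitely many unknown functions $f_i:2^{E_0}\to\mathbb R$ and constraints of three kinds:

- **(A)** $f_i=f_j+f_l$, for distinct $i,j,l$;
- **(P)** $f_j(\pi A)=f_i(A)$ for all $A\subseteq E_0$, where $\pi$ is simple;
- **(V)** $f_i(A)=0$ or $f_i(A)=f_j(A)$, for one simple set $A$.

Its *output* is a list of values $f_i(A)$ at simple sets. Its *size* is the total number of unknowns, constraints and output entries.

A solution is *monotone* if every $f_i$ is nonnegative and nondecreasing. It is a *counting solution* if there are finite multisets $\mathcal U_i$ of nonempty subsets of $E_0$ with

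$$f_i(A)=\#\{U\in\mathcal U_i:U\subseteq A\}.$$

By Möbius inversion, $f_i$ determines $\mathcal U_i$. For counting solutions, (A) therefore means $\mathcal U_i=\mathcal U_j\uplus\mathcal U_l$, and (P) means $\mathcal U_j=\pi\mathcal U_i$.

**Theorem IV.1 (Realization of profiles).** *For every profile system of size $r$, there are a register system of length $O(rk^4)$ and a linear map on its values with the following properties.*

1. *The value of every solution is mapped to the output of a monotone solution.*
2. *For every counting solution, the value of some linear solution is mapped to a positive multiple of its output.*

*Proof.* Introduce an auxiliary variable $x_i$ for each unknown, and set $f_i(A)=I(x_i;S_A)$. These functions are nonnegative and nondecreasing in every polymatroid. For simple $A$, the value $f_i(A)$ is a linear combination of the entropies of three terms with $O(k^2)$ symbols. This expresses the constraints (V) and defines the output map.

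For (P), impose

$$(x_i\mid\emptyset)\Rightarrow_\pi(x_j\mid\emptyset),\qquad (x_j\mid\emptyset)\Rightarrow_{\pi^{-1}}(x_i\mid\emptyset).$$

These give $h(x_i\mid S_A)=h(x_j\mid S_{\pi A})$. Subtracting this identity from its instance $A=\emptyset$ gives (P).

For (A), impose

$$(x_i\mid\emptyset)\Rightarrow_{\rm id}(x_j,x_l\mid\emptyset),\qquad (x_j,x_l\mid\emptyset)\Rightarrow_{\rm id}(x_i\mid\emptyset),\qquad (x_j\mid x_l)\Rightarrow_{\rm id}(x_j\mid\emptyset).$$

The third system and submodularity give $h(x_j\mid x_l,S_A)=h(x_j\mid S_A)$. With the first two, this yields

$$h(x_i\mid S_A)=h(x_j,x_l\mid S_A)=h(x_j\mid S_A)+h(x_l\mid S_A).$$

Subtracting from the instance $A=\emptyset$ gives (A). This proves the first claim and the length bound.

Now take a counting solution. Call each member of each multiset $\mathcal U_i$ a *token*, and let $U_\theta$ be the set of token $\theta$. Choose $s\ge1$ so that every token has its own coordinate of $\mathbb F_2^s$. Let $x_i$ consist of the bits

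$$\chi_\theta=\sum_{e\in U_\theta}S_e[\theta],\qquad\theta\in\mathcal U_i .$$

Given $S_A$, the bits with $U_\theta\subseteq A$ are known, and the others are independent and uniform. Hence $I(x_i;S_A)=f_i(A)/s$ in normalized units, and the constraints (V) hold.

For a partial injection $\gamma$ on the tokens, define $\phi$ by $(\phi v)[\theta]=v[\gamma\theta]$, with value zero where $\gamma$ is undefined. Suppose that $U_{\gamma\theta}=\pi U_\theta$ on the domain of $\gamma$. The substitution in Lemma IV.2 then sends $\chi_\theta$ to $\chi_{\gamma\theta}$ on that domain, and to zero elsewhere.

The identities $\mathcal U_j=\pi\mathcal U_i$ and $\mathcal U_i=\mathcal U_j\uplus\mathcal U_l$ supply such maps $\gamma$ for the four transfers with empty conditions. For the remaining transfer, let $\gamma$ be the identity on $\mathcal U_j$ and undefined elsewhere. This fixes $x_j$ and sends $x_l$ to zero. Lemma IV.2 completes the linear solution. ∎

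## V. A matching lower bound from a reversible counter

### A. A long walk on sets of cells

**Lemma V.1 (Counter).** *There are an integer*

$$T=2^{\,n^2-O(n^2\log\log n/\log n)}, \tag{3}$$

*distinct nonempty sets $U_0,\dots,U_T\subseteq E_0$ of equal size, and $O(\sqrt n)$ rules $(N_r,\pi_r)$ with the following properties. The permutations $\pi_r$ and the sets $N_r$, $\pi_rN_r$, $U_0$, $U_T$ are simple. Each $t<T$ has a rule $r(t)$ with $\pi_{r(t)}U_t=U_{t+1}$. For every rule $r$ and every $0\le t\le T$:*

1. *$U_t\subseteq N_r$ if and only if $t<T$ and $r=r(t)$;*
2. *$U_t\subseteq\pi_rN_r$ if and only if $t>0$ and $r=r(t-1)$.*

*Proof.* **Encoding.** Divide each row of each block of $E_0$ into $p'=p/w$ *digits* of $w$ consecutive cells. One digit of one block will hold a state, and the rest of that block is unused. The other $L=k(k-1)-2$ blocks form a circular tape of $\ell=Lpp'$ digits. Digit $j$ in row $i$ of block $m$ has position $mpp'+ip'+j$, with all indices starting at zero.

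Put $q=\binom w{w/2}-1<\sqrt n$. Name the $w/2$-subsets of a digit $0,1,\dots,q-1,\#$. In the state digit, use two such subsets, named $\leftarrow$ and $\rightarrow$. A *configuration* is a set of cells that selects one symbol in each tape digit and one state.

**Rules.** A step rewrites the state and the symbol at position $0$ by one of the $q+2$ rules

$$
\begin{aligned}
(\rightarrow,q-1)&\mapsto(\rightarrow,0), & (\rightarrow,j)&\mapsto(\leftarrow,j+1)\quad(0\le j\le q-2),\\
(\leftarrow,0)&\mapsto(\leftarrow,0), & (\leftarrow,\#)&\mapsto(\rightarrow,\#).
\end{aligned}
$$

It then rotates the tape. Position $1$ is brought to $0$ if the new state is $\rightarrow$, and position $-1$ is brought to $0$ otherwise.

The left sides are distinct, so a configuration has at most one successor. The right sides are also distinct, and the new state determines the rotation. Thus a configuration has at most one predecessor.

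Let $U_0$ have state $\leftarrow$, the symbol $\#$ at position $1$, and zeros elsewhere. It has no predecessor, since $(\leftarrow,\#)$ is not a right side. From $U_0$, the machine travels left to the marker $\#$. It then repeatedly increments the base-$q$ number on the other $\ell-1$ digits and returns to the marker. On overflow it clears the digits and halts at $(\rightarrow,\#)$.

Let $U_0,\dots,U_T$ be this run, and let $r(t)$ be the rule used at time $t$. The configurations are distinct because the run halts. We have $q^{\ell-1}\le T\le2^{n^2}$. Since $\log_2q=w-O(\log w)$ and $\ell w=Lp^2=n^2(1-O(1/\log n))$, we obtain (3).

Let $N_r$ be $E_0$ with the state digit and digit $0$ restricted to the subsets on the left side of rule $r$. Let $\pi_r$ permute these two digits internally so as to produce the right side, and then rotate the tape.

A configuration lies in $N_r$ exactly when rule $r$ applies to it, and then $\pi_r$ gives its successor. If a configuration $U$ lies in $\pi_rN_r$, then $\pi_r^{-1}U$ lies in $N_r$ and has $w/2$ cells in each used digit. It is therefore a configuration that precedes $U$ by rule $r$. Properties 1 and 2 follow.

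**Simplicity.** Each of $N_r$, $\pi_rN_r$, $U_0$, $U_T$ meets every block in at most two rectangles. The internal permutations need at most $w$ swaps of single cells.

Each rotation is a product of the reflections $d\mapsto-1-d$ and $d\mapsto-d$ of positions modulo $\ell$, acting on whole digits. The first reflection is

$$(m,i,j)\mapsto(L-1-m,\;p-1-i,\;p'-1-j).$$

Since $L$ is even, it consists of $L/2$ swaps of blocks. The second is

$$
(m,i,j)\mapsto
\begin{cases}
(L-1-m,\;p-1-i,\;p'-j),& j\ge1,\\
(L-1-m,\;p-i,\;0),& j=0,\ i\ge1,\\
(-m\bmod L,\;0,\;0),& i=j=0.
\end{cases}
$$

Each case consists of at most $L/2$ swaps. Hence $\pi_r$ needs at most $2L+w\le3k^2$ swaps. ∎

### B. Doubling the extreme rays at every step

Let $\mathcal W_0=\{(1,1)\}$. Obtain $\mathcal W_{t+1}$ by replacing each $(\xi,\eta)\in\mathcal W_t$ with the two pairs $(\xi+\eta,\eta)$ and $(\eta,\xi+\eta)$. Each new pair determines its parent and the replacement used. Thus $\mathcal W_t$ consists of $2^t$ pairs of coprime positive integers, and these have distinct ratios. Put

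$$\mathcal K_t=\operatorname{cone}\{(\xi^2,\xi\eta,\eta^2):(\xi,\eta)\in\mathcal W_t\}\subseteq\mathbb R^3 .$$

On these generators, the two replacements act by the linear maps

$$M_0(a,b,c)=(a+2b+c,\;b+c,\;c),\qquad M_1(a,b,c)=(c,\;b+c,\;a+2b+c).$$

**System 3.** The unknown functions $a,b,c,\lambda,\mu,a',b',c'$ satisfy

$$
\begin{cases}
\lambda+\mu=a+2b,\qquad a'=c+\lambda,\qquad b'=b+c,\qquad c'=c+\mu,\\
a(U_0)=b(U_0)=c(U_0).
\end{cases}\tag{4}
$$

For every rule $r$ and every $z\in\{a,b,c\}$, four further unknowns satisfy

$$
\begin{cases}
z'=z_{r,1}+z_{r,2},\qquad z=z_{r,3}+z_{r,4},\\
z_{r,3}(\pi_rA)=z_{r,1}(A),\quad A\subseteq E_0,\\
z_{r,2}(N_r)=0,\qquad z_{r,4}(\pi_rN_r)=0.
\end{cases}\tag{5}
$$

The output is $(a(U_T),b(U_T),c(U_T))$.

With two more unknowns for $a+b$ and $a+2b$, the first equation of (4) becomes three constraints of type (A). Thus System 3 is a profile system of size $O(\sqrt n)$.

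**Lemma V.2 (Outputs of System 3).** *The output of every monotone solution lies in $\mathcal K_T$. For every $(\xi,\eta)\in\mathcal W_T$, some counting solution has output $(\xi^2,\xi\eta,\eta^2)$.*

*Proof.* In a monotone solution, put $\mathbf z_t=(a(U_t),b(U_t),c(U_t))$. For $t<T$ and $r=r(t)$, monotonicity gives $z_{r,2}(U_t)=z_{r,4}(U_{t+1})=0$. Hence

$$z'(U_t)=z_{r,1}(U_t)=z_{r,3}(U_{t+1})=z(U_{t+1}).$$

Since $\lambda,\mu\ge0$, the equations (4) place $\mathbf z_{t+1}$ on the segment between $M_0\mathbf z_t$ and $M_1\mathbf z_t$. Both maps send $\mathcal K_t$ into $\mathcal K_{t+1}$, and $\mathbf z_0\in\mathcal K_0$. Induction gives $\mathbf z_T\in\mathcal K_T$.

Conversely, choose a sequence $(a_t,b_t,c_t)$ from $(1,1,1)$ to $(\xi^2,\xi\eta,\eta^2)$ that applies $M_0$ or $M_1$ at each step. Set $(\lambda_t,\mu_t)$ to $(a_t+2b_t,0)$ in the first case and to $(0,a_t+2b_t)$ in the second. Make either choice for $t=T$.

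Give $U_t$ multiplicity $a_t$ in the multiset of $a$, and do the same for $b,c,\lambda,\mu$. Define the sums in (4) by multiset union. No $U_t$ contains another, so $a(U_t)=a_t$, and likewise for the other unknowns. Thus (4) holds and the output is as required.

Assign to $z_{r,1}$ the copies of $U_t$ in $z'$ with $t<T$ and $r(t)=r$, and assign the rest to $z_{r,2}$. Assign to $z_{r,3}$ the copies of $U_{t+1}$ in $z$ with $r(t)=r$, and assign the rest to $z_{r,4}$. The multiplicity of $U_t$ in $z'$ equals that of $U_{t+1}$ in $z$, which gives the second line of (5). Properties 1 and 2 of Lemma V.1 give the third line. ∎

### C. LP size and proof length

**Theorem V.1 (Optimal exponent).** *For all sufficiently large $n$, there are a file size $B^*$ and a bandwidth matrix $\beta^*$ with three distinct entries such that the following holds, with $T$ as in (3). Let $\mathcal R_n^{\rm lin}\subseteq\mathcal R\subseteq\mathcal R_n^{\rm Sh}$. If an LP with $m$ inequalities and $\nu$ variables describes $\mathcal R$, or only the set $\{\alpha:(B^*,\alpha,\beta^*)\in\mathcal R\}$, then*

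$$m\ge T\qquad\text{and}\qquad\nu\log_2(m+1)\ge T .$$

*In particular, the least size of an LP that describes $\mathcal R_n^{\rm Sh}$ is $2^{n^2-O(n^2\log\log n/\log n)}$.*

*Proof.* Apply Theorem IV.1 to System 3. The resulting register system has length $O(\sqrt n\log^4n)\le n^{3/5}$, so Theorem III.1 applies. Let $B^*,\beta^*$ be the constant values of $B,\beta$ on its affine subspace $\mathcal L$.

These two theorems and Lemma V.2 give a linear map $\Pi$ from storage capacities to $\mathbb R^3$ with two properties:

- $\Pi$ sends every point of $\mathcal R_n^{\rm Sh}\cap\mathcal L$ into $\mathcal K_T$.
- For each $(\xi,\eta)\in\mathcal W_T$, it sends some point $P_{\xi,\eta}\in\mathcal R_n^{\rm lin}\cap\mathcal L$ to a positive multiple of $(\xi^2,\xi\eta,\eta^2)$.

Add the equations of $\mathcal L$ to the LP, and let $\mathcal Q$ be the resulting polyhedron. For $(\xi,\eta)\in\mathcal W_T$, put

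$$\psi_{\xi,\eta}(a,b,c)=\eta^2a-2\xi\eta\,b+\xi^2c .$$

Its value at the generator indexed by $(\xi',\eta')$ is $(\eta\xi'-\xi\eta')^2$. Hence $\psi_{\xi,\eta}\circ\Pi$ is nonnegative on $\mathcal Q$, and its zero set is a face of $\mathcal Q$. This face contains the lifts of $P_{\xi,\eta}$ and no lift of any other $P_{\xi',\eta'}$. So $\mathcal Q$ has at least $2^T$ nonempty faces.

A nonempty face is determined by its tight inequalities, so $2^m\ge2^T$. It is also determined by at most $\nu$ of them, so $(m+1)^\nu\ge2^T$. The last assertion follows with Theorem II.1. ∎

We finally consider one converse at a time. A *Shannon-type proof of length $t$* for a rate inequality is a list of $t$ basic inequalities $I(X;Y\mid Z)\ge0$, with $X,Y,Z\subseteq\mathcal N$, that implies it. The proof may freely use the rate constraints and the nonnegativity of the rates. It may also identify the entropies of sets with the same repair closure, as in [9]. Every inequality of the reduced system in [9] counts as one basic inequality.

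**Corollary V.1 (Long converse proofs).** *The cone $\mathcal R_n^{\rm Sh}$ has $2^{2^{(1-o(1))n^2}}$ facets. For all but an $o(1)$ fraction of them, every Shannon-type proof uses at least $2^{(1-o(1))n^2}$ basic inequalities and at least $2^{(1-o(1))n^2}$ distinct joint entropies.*

*Proof.* Put $d=n^2+1$. The cone has dimension $d$, since it contains all rate vectors with $B=0$ and the rate vector of a repetition code. Let $\Phi$ be its number of facets. Applying Theorem V.1 to the facet description gives $\Phi+1\ge2^{T/d}$. Distinct faces of a projection have distinct faces as preimages, so Theorem II.1 gives $\log_2\Phi=O(n^42^{n^2-n})$. This proves the first claim.

There are at most $8^{n^2t}$ lists of $t$ basic inequalities, and repetitions cover the shorter lists. Each list defines a relaxation of $\mathcal R_n^{\rm Sh}$ by an LP of size at most $t+2d$. This relaxation has at most $2^{t+2d}$ facets.

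If a facet inequality of $\mathcal R_n^{\rm Sh}$ is valid for the relaxation, it defines a facet of the relaxation, because its zero set there has dimension $d-1$. Hence at most $2^{3dt+2d}$ facets have proofs of length at most $t$. For $t=\lfloor T/(10d^2)\rfloor$, this number is $o(\Phi)$.

Finally, suppose a proof involves at most $t$ joint entropies. By LP duality, it uses its basic inequalities through one nonnegative combination, which lies in a space of dimension at most $t$. By Carathéodory's theorem, at most $t$ of them suffice. ∎

## VI. Conclusion

For heterogeneous $(n,n-1,n-1)$ exact repair, the reduced system of [9] has the optimal exponent even as a description of the rate region alone. Changing coordinates, adding variables, or strengthening the bound by inequalities valid for binary linear codes can save at most a factor $2^{o(n^2)}$. For almost all facets, the same limit applies to selecting Shannon-type inequalities for one converse. The cut-set bound, by comparison, has an LP of size $O(n2^n)$.

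The argument is asymptotic, uses unequal capacities, and concerns exact descriptions. It leaves open the LP size needed to approximate the Shannon bound, and the length of Shannon-type proofs when all nodes and links are identical.
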